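# Matching Dyadic Distributions to Noiseless Channels in Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modulator that parses fair bits with a full prefix-free code produces a dyadic probability mass function (PMF). For a memoryless discrete noiseless channel with $m$ symbols, Böcherer and Mathar compute the best dyadic PMF by the Lempel-Even-Cohn iteration, with one call of Geometric Huffman Coding (GHC) per pass. They do not bound the number of passes. We prove that it is $\Theta(m)$ in the worst case. When $m$ is a power of two, the linear lower bound extends to every deterministic method that sees only $m$, the capacity, and the PMFs and average weights returned by GHC for exponents in $(0,1]$. We then give an algorithm that works on the symbol weights directly and finds the exact optimum with $\mathcal O(m\log m)$ arithmetic operations and comparisons, the cost of a single pass. For unsorted real weights, this order is optimal. As a by-product, we reduce the one-bit bound on the Kullback-Leibler distance achieved by GHC to the sharp constant $\log_2(4/3)$.

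## I. Introduction

A memoryless discrete noiseless channel (DNC) has $m\ge2$ symbols with positive weights $w_1,\dots,w_m$. An input PMF $\boldsymbol p$ achieves the rate $H(\boldsymbol p)/W(\boldsymbol p)$, where $H$ is the entropy and $W(\boldsymbol p)=\sum_ip_iw_i$. All logarithms are binary. The capacity $\mathsf C$ solves $\sum_i2^{-\mathsf Cw_i}=1$ and is attained by $p_i^*=2^{-\mathsf Cw_i}$. A prefix-free parser can only generate *dyadic* PMFs, whose nonzero entries are powers of two. We call a dyadic PMF *optimal* if no other dyadic PMF has a higher rate, and we ask how much work is needed to find one.

Lempel, Even, and Cohn [2] solved the problem by an iteration (LEC). Böcherer and Mathar [1] showed that each pass minimizes the Kullback-Leibler (KL) distance $\mathrm D(\boldsymbol p\Vert\boldsymbol p^{*R})$ for the current exponent $R$. With GHC, they reduced the cost of a pass from $\mathcal O(m^2\log m)$ to $\mathcal O(m\log m)$. Later treatments of this iteration and of its fixed-to-variable analogue establish finite termination [3], [4].

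Quantitative bounds can be extracted from fractional optimization, since LEC is an instance of the Newton-Dinkelbach method [5], [6]. With one binary variable per symbol and codeword length, [7] gives $\mathcal O(m^4\log m)$ passes, and [8] gives $\mathcal O(m^2\log m)$ passes for an accelerated variant. Megiddo's parametric search [9], applied to a two-queue implementation [10] of GHC, takes $\mathcal O(m^2)$ operations. This is the best total complexity that we can derive from earlier work. Ordinary Huffman coding reduces to a Monge shortest path problem [11], and the fixed-link version of that problem was recently solved in $\mathcal O(m\log m)$ time [12]. Our recursion in Section IV is modeled on [11]. It discounts every link by $1/2$, so it lies outside the setting of [12].

In this work, we determine both the number of passes and the complexity of the problem.

- LEC makes $\Theta(m)$ calls of GHC in the worst case (Proposition 1). It therefore takes quadratic time even if the weights are sorted only once.
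- No other deterministic rule for choosing $R\in(0,1]$ from the capacity and the results of earlier calls avoids $\Omega(m)$ calls, when $m$ is a power of two (Proposition 2).
- An optimal dyadic PMF can nevertheless be found with $\mathcal O(m\log m)$ operations, and this order is necessary for unsorted weights (Proposition 3).

An *operation* is an addition, subtraction, multiplication, division, or comparison of real numbers. These results concern exact optimization, and our hard instances for LEC use weights of $\mathcal O(m\log m)$ bits.

Section II describes how a run of GHC depends on the exponent and derives the constant $\log(4/3)$. Section III counts calls of GHC. Section IV presents the algorithm, and the appendix supplies its data structure.

## II. Geometric Huffman Coding with a Parameter

Assume $w_1\le\dots\le w_m$ and put $t=1/(R\mathsf C)$. Then $t\,\mathrm D(\boldsymbol p\Vert\boldsymbol p^{*R})=W(\boldsymbol p)-tH(\boldsymbol p)$. For $t>0$, define
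$$
G(t)=\min_{\boldsymbol p\text{ dyadic}}\bigl[W(\boldsymbol p)-tH(\boldsymbol p)\bigr].\tag{1}
$$
Let $t^*\ge1/\mathsf C$ be the reciprocal of the optimal dyadic rate. The function $G$ is positive for $t<t^*$, zero at $t^*$, and negative for $t>t^*$. The optimal PMFs are exactly the minimizers in (1) at $t^*$. Every dyadic PMF other than a point mass has $1\le H\le\log m$.

In terms of weights, GHC starts from the list $w_1,\dots,w_m$ and repeatedly takes the two largest entries $u\le v$. If $v-u<2t$, it *merges* them into a parent node of value $(u+v)/2-t$. Otherwise it *drops* $v$. In both cases the pair is replaced by
$$
\min\{u,\ (u+v)/2-t\}.\tag{2}
$$
The value of a node equals $W-tH$ for the PMF defined by its subtree. By [1, Prop. 1], the final tree attains the minimum in (1), so the last entry is $G(t)$. Among equal entries, we remove leaves first, by decreasing index, and then merged nodes, oldest first.

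We number the steps backwards, $a=m-1,\dots,1$, and record in step $a$
$$
z_{2a+1}=v,\qquad z_{2a}=\max\{u,\,v-2t\},\qquad y_a=\max\{(u+v)/2-t,\ v-2t\}.
$$
Finally, we set $z_1=G(t)$. For a merge, $y_a$ is the value of the new node. For a drop, $y_a=z_{2a}$ is a fictitious node that never enters the list. The fictitious nodes make the identity
$$
y_a=\frac{z_{2a}+z_{2a+1}}2-t\tag{3}
$$
hold in every step. The node recorded as $z_r$ is said to have *position* $r$.

For example, $\boldsymbol w=(2,3,3,7)$ and $t=1$ lead to one drop and two merges. We get $\boldsymbol y=(1,2,5)$, $\boldsymbol z=(1,2,2,3,3,5,7)$, and $\boldsymbol p=(\frac12,\frac14,\frac14,0)$.

**Lemma 1.**

1. The sequence $z_1,\dots,z_{2m-1}$ is the nondecreasing rearrangement of $w_1,\dots,w_m,y_1,\dots,y_{m-1}$. The position of $y_a$ is at most $2a$, and $y_1\le\dots\le y_{m-1}$.
2. Each $y_a$ is strictly decreasing in $t$. All $y_a$ and $z_r$ are $m$-Lipschitz in $t$.

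*Proof:* Every leaf and every merged node is recorded once, either when it leaves the list or as $z_1$. A fictitious $y_a$ has position $2a$, and a merged $y_a$ is recorded later. After step $a$, no entry of the list exceeds $z_{2a}$, so $\boldsymbol z$ is sorted. By (3), $\boldsymbol y$ is sorted as well.

Expression (2) is nondecreasing in $u,v$ and nonincreasing in $t$. It is 1-Lipschitz in $t$, and also in $(u,v)$ for the maximum norm. Order statistics are likewise monotone and 1-Lipschitz. By induction, the sorted entries of the list after $k$ steps are nonincreasing and $k$-Lipschitz in $t$. At most $m-2$ steps precede step $a$, which gives the claims on $y_a$. The claim on $z_r$ follows from part 1. ∎

Merged nodes are created in nonincreasing order. As for Huffman coding [10], two queues therefore execute GHC on sorted weights in $\mathcal O(m)$ operations.

Lemma 1 also yields the best constant in the bound $\mathrm D\le1$ of [1, Lemma 1].

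**Corollary 1.** Every PMF $\boldsymbol q$ on a finite set has a dyadic approximation $\boldsymbol p$ with $\mathrm D(\boldsymbol p\Vert\boldsymbol q)<\log(4/3)$. No smaller constant has this property.

*Proof:* Discard zero entries and assume that $\boldsymbol q$ is not a point mass. Take $w_i=-\log q_i$, $t=1$, and $x_r=2^{-z_r}$. Lemma 1 and (3) give $\sum_rx_r=1+2\sum_a\sqrt{x_{2a}x_{2a+1}}$. Since the $x_r$ are nonincreasing and $x_{2a}\le4x_{2a+1}$,
$$
1=x_1+\sum_a\bigl(\sqrt{x_{2a}}-\sqrt{x_{2a+1}}\bigr)^2\le x_1+\frac13\sum_a(x_{2a}-x_{2a+1})<\frac43x_1.
$$
The minimum KL-distance is $z_1=-\log x_1<\log(4/3)$. For $q_i\propto4^{-i}$, every step is a drop, and the minimum equals $\log\bigl[\frac43(1-4^{-m})\bigr]$. ∎

## III. Number of Iterations

LEC starts with $R=1$, that is, with $t=1/\mathsf C$. It calls GHC at $t$ and obtains $\boldsymbol p$. If $G(t)=0$, it stops. Otherwise it repeats with $t\leftarrow W(\boldsymbol p)/H(\boldsymbol p)$. (The loop test in [1, Algorithm 1] has to be read as taking place before the update of $R$.) If the first call returns a point mass, then $R=0$ and the second call returns a dyadic PMF of maximum entropy.

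**Proposition 1.** LEC makes $\mathcal O(m)$ calls of GHC on every DNC with $m$ symbols. For every $m\ge8$, there is a DNC with $m$ integer weights of $\mathcal O(m\log m)$ bits each on which more than $m/8$ calls return a suboptimal PMF.

We prove the lower bound in Subsection A and the upper bound in Subsection B.

### A. Hard Channels

Let $n=2^d$ with $d\ge1$, and let $\eta=1/(100n)$. Choose numbers
$$
\eta\ge\beta_1\ge\dots\ge\beta_{2n}\ge-\eta,\qquad |c-d-3/2|\le\eta.
$$
Consider the DNC with $2n$ *light* symbols of weights $c-\beta_i$ and $2n$ *heavy* symbols of weight $c+1$. Put
$$
\Lambda=n(4d+7),\qquad\kappa=4n(c-d-3/2)-\sum_{i=1}^{2n}\beta_i.
$$

**Lemma 2.** This DNC has $3/4<1/\mathsf C<1-\eta$. For $t=1+s\ge3/4$, GHC first merges the heavy symbols into $n$ nodes of value $c-s$. Of the resulting $3n$ entries, the $n$ smallest receive probability $1/(2n)$ and the others $1/(4n)$. Consequently,
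$$
4nG(1+s)=\kappa-\Lambda s-\sum_{i=1}^n\max\{\beta_i,s\}.\tag{4}
$$

*Proof:* The sum $\sum_i2^{-w_i/t}$ increases in $t$ and equals one at $1/\mathsf C$. At $t=3/4$, it is at most $4n\,2^{-4(d+1.4)/3}<0.9$. At $t=1-\eta$, each $w_i/t$ exceeds its nominal value $d+3/2$ or $d+5/2$ by at most $(d+4.5)\eta/(1-\eta)<0.03$. There the sum is at least $3\cdot2^{-1.53}>1$.

The heavy symbols are the largest entries, so they are paired first. Afterwards, the largest and smallest entries differ by at most $\max\{2\eta,|s|+\eta\}<t$. Whenever this spread is at most $t$, the next step is a merge, the new entry is a smallest one, and the spread remains at most $t$. The list thus behaves as a first-in first-out queue. The next $n$ merges pair the $2n$ largest entries, and the $2n$ entries then present form a perfect binary tree of depth $d+1$. This gives the stated probabilities and an average depth of $d+3/2$ for the $3n$ entries.

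All $3n$ entries sum to $3nc-\sum_i\beta_i-ns$. The $n$ smallest sum to $nc-\sum_{i\le n}\max\{\beta_i,s\}$. Adding these two sums and subtracting $4nt(d+3/2)$ gives (4). ∎

*Proof of the lower bound in Proposition 1:* Set $\beta_i=\eta(2\Lambda)^{-i}$ for $i<n$ and $\beta_i=-\eta$ for $i\ge n$. Choose $c$ such that $\kappa=\sum_{i<n}\beta_i$. Then $|c-d-3/2|\le3\eta/4$, and (4) becomes
$$
4nG(1+s)=-\Lambda s-\max\{s,-\eta\}-\sum_{i<n}\max\{s-\beta_i,0\}.
$$
Hence $t^*=1$. If $G$ is affine near the current parameter, LEC moves to the zero of that affine piece. By Lemma 2, it starts at some $s_0\in(-1/4,-\eta)$, so $s_1=\eta/\Lambda>\beta_1$. Write $\beta_0=\infty$. If $1\le k<n$ and $\beta_k<s_k<\beta_{k-1}$, then
$$
s_{k+1}=\frac{\beta_k+\dots+\beta_{n-1}}{\Lambda+1+n-k}\in\Bigl(\frac{\beta_k}{2\Lambda},\ \beta_k\Bigr).
$$
By induction, $s_1,\dots,s_n$ are all positive. The first $n$ calls therefore return suboptimal PMFs.

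For general $m$, take the largest power of two $n$ with $4n\le m$, so that $n>m/8$. Append the weights $c+1+4i$ for $1\le i\le m-4n$. They add less than $0.03$ to $\sum_i2^{-4w_i/3}$, so the bounds on $\mathsf C$ remain valid. They are dropped whenever $t\le2$, so the argument above is unaffected.

All weights are rationals with a common denominator of $\mathcal O(m\log m)$ bits. Scaling them to integers changes neither $\boldsymbol p^*$ nor the PMFs visited. ∎

### B. Upper Bound

We call the $2m-2$ numbers $z_{r+1}(t^*)-z_r(t^*)$ the *gaps*. The next lemma shows that the error of LEC can stay at a given scale only if there is a gap of about that size.

**Lemma 3.** Let $\boldsymbol p$ be the output of GHC at $t=t^*+e$, where $e>0$. Let $\gamma$ be the largest gap that is at most $2me$, with $\gamma=0$ if there is none. Then
$$
W(\boldsymbol p)/H(\boldsymbol p)-t^*\le4m\gamma.
$$

*Proof:* Let $\nu$ be a node of the output tree, and let $r(\nu)$ be its position in the run at $t$. Put $\varphi_\nu=w_i$ if $\nu$ is leaf $i$, and $\varphi_\nu=y_a(t^*)$ if $\nu$ was created in step $a$.

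By Lemma 1, both $\varphi_\nu$ and $z_{r(\nu)}(t^*)$ are entries of $\boldsymbol z(t^*)$, and both lie within $me$ of $z_{r(\nu)}(t)$. Every gap between them is thus at most $2me$, and hence at most $\gamma$. It follows that $\varphi_\nu-z_{r(\nu)}(t^*)\le2m\gamma$.

The children of the node created in step $a$ have positions $2a$ and $2a+1$. By (3) at $t^*$, the following sum telescopes:
$$
\sum_\nu2^{-\operatorname{depth}(\nu)}\bigl[\varphi_\nu-z_{r(\nu)}(t^*)\bigr]=W(\boldsymbol p)-t^*H(\boldsymbol p)-z_1(t^*).
$$
Here we used that the factors $2^{-\operatorname{depth}(\nu)}$ of the internal nodes sum to $H(\boldsymbol p)$. Because $G(t)<0$, we have $H(\boldsymbol p)\ge1$, so all the factors together sum to $1+H(\boldsymbol p)\le2H(\boldsymbol p)$. Since $z_1(t^*)=0$, the lemma follows. ∎

*Proof of the upper bound in Proposition 1:* Let $t_1>\dots>t_N$ be the finite parameters above $t^*$ that LEC visits. There are at most three other calls. Write $e_i=t_i-t^*$ and $h_i=-G(t_i)$, and let $H_i$ be the entropy returned at $t_i$. By (1) and the update rule,
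$$
e_i\le h_i\le e_i\log m,\qquad t_i-t_{i+1}=h_i/H_i.
$$
For $i<N$, inserting the output at $t_{i+1}$ into (1) at $t_i$ gives $h_i\ge h_{i+1}+(t_i-t_{i+1})H_{i+1}$. This is the standard inequality of Radzik [6], and it implies
$$
\frac{h_{i+1}}{h_i}\le1-\frac{H_{i+1}}{H_i}\le H_i-H_{i+1}.
$$
The right-hand sides sum to less than $\log m$. Hence fewer than $m$ indices satisfy $h_{i+1}/h_i>(\log m)/m$. Call the other indices $i<N$ *fast*.

For each $i<N$, Lemma 3 supplies a gap $\gamma>0$ with $\gamma\le2me_i$ and $e_{i+1}\le4m\gamma$. The interval $[h_{i+1},h_i]$ therefore meets
$$
J_\gamma=[\gamma/(2m),\ 4m\gamma\log m].
$$
The intervals $[h_{i+1},h_i]$ have disjoint interiors. The number of fast ones that meet a given $J_\gamma$ is thus at most
$$
2+\frac{\log(8m^2\log m)}{\log(m/\log m)}=\mathcal O(1).
$$
There are fewer than $2m$ gaps, so $N=\mathcal O(m)$. ∎

### C. Other Updating Rules

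One might try to accelerate LEC by bisection or extrapolation of $R$. This cannot change the order of the worst case.

**Proposition 2.** Let $m\ge16$ be a power of two. Suppose a deterministic algorithm is given only $m$ and $\mathsf C$. It may adaptively choose values $R\in(0,1]$, and for each it receives $\boldsymbol p=\mathrm{GHC}(\boldsymbol p^{*R})$ and $W(\boldsymbol p)$. If it outputs an optimal dyadic PMF for every DNC with $m$ symbols, then it makes at least $m/8-1$ calls on some DNC.

*Proof:* We use an adversary argument on the channels of Lemma 2, with $n=m/4$. Start with $\kappa=0$ and
$$
\beta_1=\dots=\beta_n=0>\beta_{n+1}>\dots>\beta_{2n}>-\eta.
$$
Every call has $t=1+s\ge1/\mathsf C>3/4$, so Lemma 2 applies. Write $s^*=t^*-1$. The adversary maintains two properties:

- The indices with $\beta_i=s^*$ form a *block* of $q$ consecutive indices in $\{1,\dots,n\}$.
- No earlier call was made at $s^*$.

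Initially, $s^*=0$ and $q=n$.

The adversary may perturb the channel as follows. It adds small nonincreasing numbers $\varepsilon_1,\dots,\varepsilon_q$ with sum zero to the $\beta_i$ of the block. It then moves $\beta_{n+1}$ and $\beta_{n+2}$ by small opposite amounts to restore $\sum_i2^{-\mathsf Cw_i}=1$. This is possible because $2^{\mathsf C(\beta_{n+1}+\theta)}+2^{\mathsf C(\beta_{n+2}-\theta)}$ has a nonzero derivative at $\theta=0$. Thus $\mathsf C$ and $\kappa$ are unchanged.

A sufficiently small perturbation preserves all strict inequalities, and it also preserves all earlier answers. Indeed, the whole block stays on the same side of each earlier $s$. By Lemma 2, the returned PMF is unchanged. It is constant on the block and on $\{n+1,n+2\}$, so its average weight is unchanged too.

Let $\Lambda'=\Lambda+|\{i\le n:\beta_i<s^*\}|$, evaluated before the perturbation. By (4), the perturbed channel satisfies, for small $\xi$,
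$$
4nG(1+s^*+\xi)=-\Lambda'\xi-\sum_{i=1}^q\max\{\varepsilon_i,\xi\}.\tag{5}
$$

A call at $s\ne s^*$ is answered with the current channel. Before answering a call at $s^*$, the adversary applies
$$
\boldsymbol\varepsilon=\delta\,(\Lambda'+q-1,\,-1,\dots,-1,\,-\Lambda'-1)
$$
with a small $\delta>0$. These numbers sum to zero, and (5) vanishes at $\xi=-\delta$. Both properties now hold with the middle $q-2$ indices as the block.

Suppose the algorithm stops after at most $n/2-2$ calls, so that $q\ge4$. For $r\in\{1,2\}$, perturb the first $r$ entries of the block by $\delta/r$ and the others by $-\delta/(q-r)$. Then (5) vanishes at $\xi=-\delta/(\Lambda'+q-r)$, which lies strictly between these two values. The slope of $G$ at this point shows that every optimal PMF has entropy $(\Lambda'+q-r)/(4n)$. The two channels agree with all answers but have no optimal PMF in common, so the algorithm fails on one of them. ∎

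## IV. Finding the Optimal Dyadic PMF

**Proposition 3.** A deterministic algorithm finds an optimal dyadic PMF of any DNC with $m$ symbols in $\mathcal O(m\log m)$ operations. Every deterministic algorithm that does this for unsorted real weights, using only arithmetic operations and comparisons, needs $\Omega(m\log m)$ operations in the worst case.

The algorithm first confines $t^*$ to an interval in which only $\mathcal O(m)$ comparisons between a weight $w_i$ and a node $y_b$ change their outcome. It then describes $G$ on this interval by a circuit of linear size, and computes all breakpoints of the circuit. It calls GHC only $\mathcal O(\log m)$ times. This does not contradict Proposition 2, because it also reads the weights.

### A. Confining the Parameter

A pair $(i,b)$ *crosses* in an interval if $y_b(t)=w_i$ at some interior point $t$.

**Lemma 4.** In $\mathcal O(m\log m)$ operations, one can find an interval $I=[t_-,t_+]$, with $0<t_-<t_+$, that contains $t^*$ and in which at most $26m$ pairs cross.

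*Proof:* Fix $t$. Let $L(x)$ count the $w_i$ that exceed $x$, and let $Y(x)$ count the $y_a$ that exceed $x$. By (3), $y_a>x$ if both $z_{2a}$ and $z_{2a+1}$ exceed $x+t$, and $y_a\le x$ if neither does. At most one such pair is split by $x+t$. Therefore
$$
\bigl|Y(x)-\tfrac12L(x+t)-\tfrac12Y(x+t)\bigr|\le\tfrac12.
$$
Iterating gives $|Y(x)-\sum_{j\ge1}2^{-j}L(x+jt)|\le1$. Define
$$
\Psi(t)=|\{(i,b):y_b(t)>w_i\}|,\qquad Q(x)=|\{(i,i'):w_{i'}-w_i>x\}|.
$$
Summing over $x=w_i$ yields $|\Psi(t)-\sum_j2^{-j}Q(jt)|\le m$.

Let $Q_j$ be defined like $Q$, with $i$ and $i'$ restricted to multiples of $j^2$. The size of an interval of integers differs by at most $j^2$ from $j^2$ times the number of multiples of $j^2$ in it. Applying this first to $i'$ and then to $i$ gives $|Q-j^4Q_j|\le2mj^2$. Since $\sum_jj^22^{-j}=6$,
$$
\Bigl|\Psi(t)-\sum_{j\ge1}2^{-j}j^4Q_j(jt)\Bigr|\le13m.\tag{6}
$$
Call the numbers $(w_{i'}-w_i)/j$, with $i$ and $i'$ multiples of $j^2$, the *candidates*. On an open interval without candidates, the sum in (6) is constant, so $\Psi$ varies by at most $26m$. As the $y_b$ are strictly decreasing, at most $26m$ pairs cross there.

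We find such an interval by the weighted median technique of [13]. There are fewer than $2m^2$ candidates. They form $\sum_j\lfloor m/j^2\rfloor<2m$ implicit sorted rows, indexed by $(j,i)$. Start with $[w_1/m,w_m]$, which contains $t^*$, and repeat:

1. Find in each row the range of candidates in the interior of the current interval. Two monotone scans for each $j$ do this in $\mathcal O(m)$ operations in total.
2. Compute, in linear time, the weighted median $t$ of the medians of the nonempty ranges, with the range sizes as weights.
3. Run GHC at $t$. Make $t$ the left endpoint if $G(t)\ge0$, and the right endpoint otherwise.

Each round costs $\mathcal O(m)$ operations and removes at least a quarter of the interior candidates. After $\mathcal O(\log m)$ rounds, none remains. ∎

### B. A Circuit for $G$

A *term* is an expression $\alpha g_l(t)+\lambda t+\mu$, where the reference to a function $g_l$ may be absent. A *switching circuit* on $I$ is a sequence of *gates*
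$$
g_k(t)=\min\{A_k(t),B_k(t)\},\qquad k=1,\dots,K,
$$
with two properties:

- $A_k$ and $B_k$ are terms that refer only to earlier gates.
- For some $\tau_k\in I$, the difference $A_k(t)-B_k(t)$ has the sign of $t-\tau_k$ throughout $I$.

We call $\tau_k$ the *switching time* of gate $k$. Substituting a term for the gate in another term again gives a term. Hence all gates are affine between consecutive switching times.

**Lemma 5.** Given the interval of Lemma 4, one can construct in $\mathcal O(m\log m)$ operations a switching circuit with at most $26m$ gates and a term that equals $G$ on $I$.

*Proof:* Let $S_i=w_1+\dots+w_i$, with $S_0=0$. For $0\le a<m$, put
$$
U_a=\tfrac12\Bigl(z_1+\sum_{r=1}^{2a+1}z_r\Bigr).
$$
Then $U_0=G$, and (3) gives $U_b-tb=z_1+y_1+\dots+y_b$. For $a\le b\le\min\{2a+1,m-1\}$, define
$$
f_{ab}=\tfrac12\bigl(S_{2a+1-b}+U_b-tb\bigr).
$$
The number $2f_{ab}-z_1$ is the sum of the $2a+1-b$ smallest weights and of $y_1,\dots,y_b$. By Lemma 1, it is at least $z_1+\dots+z_{2a+1}$. Equality holds when $b$ is the number of $y$'s in the first $2a+1$ positions, and this number is at least $a$. Thus
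$$
U_a=\min_bf_{ab}.\tag{7}
$$

For $b>a$, consider
$$
\Delta_{ab}=2(f_{a,b-1}-f_{ab})=w_{2a+2-b}-y_b.
$$
This difference is nonincreasing in $b$, and it is continuous and strictly increasing in $t$. Let
$$
b_a^-=a+|\{b:\Delta_{ab}(t_-)\ge0\}|,\qquad b_a^+=a+|\{b:\Delta_{ab}(t_+)>0\}|.
$$
Two runs of GHC and two binary searches for each $a$ compute these numbers. On $I$, the minimum in (7) is attained in the range $b_a^-\le b\le b_a^+$. Each $b$ with $b_a^-<b\le b_a^+$ gives a crossing pair $(2a+2-b,b)$, and distinct $(a,b)$ give distinct pairs. Hence $\sum_a(b_a^+-b_a^-)\le26m$.

We now express $U_{m-1},\dots,U_0$ as terms, in this order. For fixed $a$, set
$$
M_{b_a^+}=f_{ab_a^+},\qquad M_b=\min\{f_{ab},M_{b+1}\}\quad\text{for }b=b_a^+-1,\dots,b_a^-.
$$
Then $U_a=M_{b_a^-}$ on $I$. The difference
$$
f_{ab}-M_{b+1}=\tfrac12\max_{b<b'\le b_a^+}(\Delta_{a,b+1}+\dots+\Delta_{ab'})
$$
is continuous, strictly increasing, negative at $t_-$, and positive at $t_+$. Each of these minima therefore has a switching time. For $b>a$, the function $f_{ab}$ is a term, because $U_b$ is already available.

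It remains to remove the self-reference in $f_{aa}=(\sigma_a+U_a)/2$, where $\sigma_a=S_{a+1}-ta$. If $b_a^+=a$, then $U_a=f_{aa}$, so $U_a=\sigma_a$. Suppose that $b_a^-=a<b_a^+$, and write $M=M_{a+1}$.

- Where $f_{aa}\le M$, we have $U_a=f_{aa}=\sigma_a$.
- Where $f_{aa}>M$, we have $U_a=M$ and $\sigma_a-M=2(f_{aa}-M)$.

Replacing $f_{aa}$ by the affine term $\sigma_a$ thus preserves both the value of the gate and its sign property. ∎

**Lemma 6.** All switching times of a switching circuit with $K\ge2$ gates can be computed in $\mathcal O(K\log K)$ operations.

We defer the proof to the appendix.

### C. Proof of Proposition 3

Sort the weights and apply Lemmas 4–6. Then sort the switching times together with $t_-$ and $t_+$. A binary search with $\mathcal O(\log m)$ runs of GHC finds consecutive distinct values $\tau<\tau'$ with $\tau\le t^*\le\tau'$. Since $G$ is affine on $[\tau,\tau']$,
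$$
t^*=\frac{\tau'G(\tau)-\tau G(\tau')}{G(\tau)-G(\tau')}.
$$
One more run of GHC, at $t^*$, returns an optimal PMF. The total cost is $\mathcal O(m\log m)$.

For the lower bound, let $\boldsymbol\ell$ be one of the $m!/2$ arrangements of $(1,2,\dots,m-2,m-1,m-1)$. For $\boldsymbol w=\boldsymbol\ell$, the capacity achieving PMF $p_i=2^{-\ell_i}$ is dyadic, so it is the unique optimum. As there are finitely many dyadic PMFs, it remains the unique optimum in a neighborhood of $\boldsymbol\ell$.

An algorithm that performs at most $T$ operations has at most $3^T$ computation paths. One of them is followed on a subset of this neighborhood of positive measure. Along that path, the outputs are rational functions of $\boldsymbol w$. They equal the constants $2^{-\ell_i}$ on a set of positive measure, and hence identically. Different arrangements thus require different paths, so $3^T\ge m!/2$. ∎

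This lower bound does not apply to weights that are already sorted. We leave open whether $\mathcal O(m)$ operations suffice in that case.

## Appendix: Computing the Switching Times

We prove Lemma 6. We insert the gates, in the order $k=1,\dots,K$, into a binary search tree with lexicographic keys $(\tau_k,k)$. The value $\tau_k$ is discovered during the insertion.

We use a weight-balanced tree, which has the following property [14], [15, Sec. III.5.1]. During $K$ insertions into an empty tree, the height stays $\mathcal O(\log K)$, and the sizes of the subtrees at whose roots rotations take place sum to $\mathcal O(K\log K)$.

*Reductions.* We regard empty subtrees as nodes. For a node $v$, let $T_v$ be the set of gates in its subtree. Let $I_v$ be the closed interval between the switching times that immediately precede and follow this subtree, with an endpoint of $I$ used where there is none. Every inserted gate $l\notin T_v$ either precedes the subtree, in which case $g_l=B_l$ on $I_v$, or follows it, in which case $g_l=A_l$ on $I_v$.

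The *$v$-reduction* of a term is obtained by making these substitutions until the term refers to a gate in $T_v$ or to no gate. It agrees with the original term on $I_v$. If $v'$ is a child of $v$, then a gate outside $T_v$ lies on the same side of both subtrees. Hence a $v'$-reduction can be obtained by first taking the $v$-reduction.

*Records.* Let $\tau(v)$ be the switching time stored at a nonempty node $v$. The node keeps a list of records, one for each $k\in T_v$, in increasing order of $k$. The record of $k$ contains

(a) the $v$-reductions of $A_k$ and $B_k$;

(b) the number $g_k(\tau(v))$;

(c) for each child $v'$, the $v'$-reduction of the term $g_k$.

Gates are referenced by their position in the list of $v$ in (a), and in the list of $v'$ in (c).

Suppose that (a), the earlier records at $v$, and the place of $k$ relative to $v$ are known. The record can then be completed in $\mathcal O(1)$ operations. For (b), evaluate the two terms in (a) at $\tau(v)\in I_v$, using the entries (b) of earlier records. For (c), if $k\in T_{v'}$, the reduction is $g_k$ itself. Otherwise, take the appropriate term from (a) and substitute the entry (c) of the gate to which it refers, if any. The same substitution in both terms gives the entry (a) for the child that contains $k$.

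*Insertion.* At the root, the entry (a) of the new gate consists of $A_k$ and $B_k$ themselves. At a nonempty node $v$, evaluate both terms at $\tau(v)$. By the sign property, $A_k(\tau(v))>B_k(\tau(v))$ holds exactly when $\tau_k<\tau(v)$. Go left in this case and right otherwise. Equal switching times are handled correctly because $k$ is the largest index so far. Append the record of $k$ at $v$ and continue with the child.

On reaching an empty node $v$, both reductions are affine functions of $t$, and $\tau_k\in I_v$. If $I_v$ is a single point, that point is $\tau_k$. Otherwise, the sign property shows that $\tau_k$ is the unique intersection of the two lines. Create the node and its single record. Earlier records remain valid, since they involve only earlier gates, whose places relative to the existing nodes have not changed. Apart from rebalancing, an insertion thus costs $\mathcal O(\log K)$ operations.

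*Rotation.* A single rotation at $v$ rearranges two nodes above three subtrees. Each of the three subtrees keeps its gates, as well as the gates that precede and follow it, so its records remain valid. The top node still governs the set $T_v$. Its entries (a), its list positions, and all records of its ancestors therefore remain valid too.

Only the entries (b) and (c) of the top node and the records of the lower node must be rebuilt. All keys in $T_v$ are known, so one pass through $T_v$ in increasing order of $k$ does this in $\mathcal O(|T_v|)$ operations. A double rotation consists of two single rotations. By the property of weight-balanced trees stated above, all rotations together cost $\mathcal O(K\log K)$ operations. ∎
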